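# How Often Can the Better Candidate Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation compares candidates at a reduced sample size, whereas the selected candidate is used at the full one. Zhang, Ding and Yang showed that the better of two regression procedures can change infinitely often under one fixed distribution. Their theory of targeted cross-validation therefore takes the persistence of the ranking as an assumption. We ask how often the ranking can change, and hence how much of this assumption holds automatically.

For least squares, series and nearest neighbor procedures, we bound the probability that $h$ more observations change the ranking under a weighted $L_2$ loss. The bound holds for every distribution and needs no gap between the losses. For nearest neighbor procedures with a fixed number of neighbors, holding out $o(n/\log^2 n)$ observations preserves the ranking at almost all sample sizes. This is optimal up to a factor $\log\log n$. In particular, for any fixed splitting ratio there is a distribution under which the ranking at the training size is reversed at almost all sample sizes. If one candidate wins by a constant factor, the critical size is $n/\log n$. Finally, the expected losses of two nearest neighbor procedures can change order at a prescribed set of sample sizes if and only if the reciprocals of these sizes are summable.

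## 1 Introduction

The selection consistency of cross-validation (CV) was studied by Shao (1993) for linear models, and by Yang (2007) and Zhang and Yang (2015) for general procedures. In these works one candidate is the best at all large sample sizes. Zhang, Ding and Yang (2021), hereafter ZDY, dropped this premise in their theory of targeted CV (TCV). They gave a fixed distribution under which two series estimators exchange places each time the sample size is cubed. Their consistency theorem assumes that one candidate is better at all training sizes in a range $[l_n,n)$, and it leaves the choice of $l_n$ to the user.

Crossings of learning curves are well documented empirically; see Perlich et al. (2003), Eve et al. (2026), and the review by Viering and Loog (2023). A single curve can fail to be monotone (Devroye et al., 1996; Loog et al., 2019), and Chen et al. (2021) prescribed the rises and falls of a risk as a function of the dimension. Luo and Barber (2024) showed that black-box comparisons of arbitrary algorithms have little power at the full sample size. Stability bounds, such as those of Devroye and Wagner (1979), control how far a loss moves when observations are deleted. They say nothing about a ranking when the gap between the losses is smaller than this movement. We know of no earlier distribution-free bound on the frequency of crossings.

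In this work, we give such a bound and show that it is nearly attained. The table summarizes the results for two nearest neighbor procedures under one fixed distribution.

| Sense of "better" | Shortest spacing of changes that can be sustained near $n$ |
|---|---|
| Loss smaller by a constant factor, with probability tending to one | $n/\log n$ |
| Smaller loss, with probability tending to one | $n/\log^2 n$, up to a factor $\log\log n$ |
| Smaller expected loss | Any pattern of changes $n_1<n_2<\cdots$ with $\sum_i 1/n_i<\infty$, and no other |

The upper bound rests on the observation that the ranking, as a function of which observations are kept, is the sign of a polynomial of low degree. We group the observations into blocks, as Peres (2004) did for weighted majorities, and apply a bound on the sensitivity of such signs. The bound we need has the order conjectured by Gotsman and Linial (1994); the result of Kane (2014) depends on the degree too heavily for our purpose. We recall the conjectured bound and its proof from a manuscript of OpenAI (2026), and neither is ours. As we could not check that reference, the proof is written out in full (Lemma 1). The result on expected losses adapts the proof of the Müntz–Szász theorem in Rudin (1987, Theorem 15.26).

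Section 2 states the problem, and Section 3 introduces the degree of a procedure. Section 4 gives the results, and Section 5 concludes. The remaining sections contain the proofs.

## 2 Problem

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d. with regression function $f(x)=E(Y\mid X=x)$. Let $W\ge0$ be a weight function with $\int W\,dP_X=1$, write $\|u\|_{2,W}^2=\int Wu^2\,dP_X$, and assume that $\|f\|_{2,W}<\infty$.

We compare two procedures $\delta_1,\delta_2$ that do not depend on the order of the observations. Let $\widehat f_n^{(j)}$ be the fit of $\delta_j$ on $Z_1,\dots,Z_n$. The losses and the **ranking** are
$$L_n^{(j)}=\|f-\widehat f_n^{(j)}\|_{2,W}^2,\qquad G_n=\operatorname{sign}\big(L_n^{(1)}-L_n^{(2)}\big)\in\{-1,0,1\}.$$
With training size $n_1$ and test size $n_2=n-n_1$, the TCV tries to find $G_{n_1}$, while the user wants $G_n$. We say that a limit holds **for almost all $n$** if it holds along a set of integers of natural density one.

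Some restriction on the candidates is needed, since two procedures could simply exchange their outputs at odd sample sizes. We consider three families.

**Example 1. (Least squares)** Fix $p$ regressors of finite $\|\cdot\|_{2,W}$ norm. Fit them by ridge regression with a fixed penalty or by minimum-norm least squares, using either all the data or the data in a fixed region.

**Example 2. (Series estimators)** For fixed $\phi_1,\dots,\phi_p$ of finite norm, let $\widehat f_n=\sum_{l\le p}\{n^{-1}\sum_{i\le n}Y_i\phi_l(X_i)\}\phi_l$.

**Example 3. (Nearest neighbor procedures)** Fix $k$ and a dissimilarity whose closed balls have VC dimension at most $v$, where $v\ge1$. The $\ell_1$, $\ell_2$ and $\ell_\infty$ distances on any finite set of predictors qualify. Ties are broken by i.i.d. uniform keys, which we regard as part of the observations. Let $\widehat f_n(x)=\psi(x,B)$, where $B$ is the set of the $k$ observations nearest to $x$, and let $\widehat f_n=0$ if $n<k$. Here $\psi$ is any measurable function with $E\|\psi(\cdot,\{Z_1,\dots,Z_k\})\|_{2,W}^2<\infty$. When $EY^2<\infty$, weighted means and medians of the $k$ responses are included.

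## 3 The Degree of a Procedure

Section 3.1 isolates the property shared by the three examples. Section 3.2 shows what kind of bound can be expected from it.

### 3.1 The loss as a function of the subsample

For a finite set $S$ of indices, let $L(S)$ be the loss of a procedure fitted on $(Z_i)_{i\in S}$, and let $1_S$ be the indicator vector of $S$. A real function on $\{0,1\}^N$ has *rational degree at most $d$* if it is a pointwise limit of ratios $U/V$, where $U$ and $V$ are polynomials of degree at most $d$ and $V>0$ on $\{0,1\}^N$.

**Definition 1 (Degree).** A procedure has degree at most $d$ at size $N$ if there is a function $F$ of rational degree at most $d$, determined by $Z_1,\dots,Z_N$, such that
$$P\{L(S)\ne F(1_S)\}\le 1/N\quad\text{for every }S\subseteq\{1,\dots,N\}\text{ with }|S|\ge N/6.$$

**Proposition 1 (Degrees of the examples).** *For every distribution and weight and every $N\ge2$, the procedures of Examples 1, 2 and 3 have degrees at most $2p$, $2$ and $C(k+v\log N)$, respectively, where $C$ is an absolute constant.*

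### 3.2 An example with a random lead

Let $Y=f(X)$ take the values $\pm1$ with equal probabilities, and let $W$ be twice the indicator of the region $\{f=1\}$. Compare $\widehat f_n^{(1)}=\bar Y_n$ with $\widehat f_n^{(2)}=0$. Then
$$L_n^{(1)}-L_n^{(2)}=-\bar Y_n(2-\bar Y_n),$$
so $-G_n$ is the sign of a simple random walk. Hence $P(G_n\ne G_{n-h})$ has order $\sqrt{h/n}$ for $1\le h\le n/2$. The main theorem says that, on average over $n$, no comparison is less stable than this one by more than a multiple of its degree.

## 4 Main Results

Section 4.1 bounds the frequency of changes, and Section 4.2 treats candidates separated by a margin. Section 4.3 shows that both results are nearly optimal. Section 4.4 turns to expected losses.

### 4.1 The main theorem

**Theorem 1 (Persistence of the ranking).** *Suppose that the degrees of $\delta_1$ and $\delta_2$ at size $3N$ add up to at most $d$, where $d\ge1$. For every interval of integers $I\subseteq(N,2N]$ and every integer $1\le h\le N/2$,*
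$$\sum_{n\in I}P(G_n\ne G_{n-h})\le 48\,d\,\Big(|I|\sqrt{h/N}+h\Big).\tag{1}$$
*In particular,*
$$\frac1N\sum_{N<n\le2N}P(G_n\ne G_{n-h})\le 96\,d\sqrt{h/N}.\tag{2}$$

The bound involves neither the noise, the weight, the convergence rates nor the gap between the losses. Section 3.2 shows that the order $\sqrt{h/N}$ cannot be improved.

**Corollary 1 (Safe test sizes).** *Fix a distribution, a weight, and two procedures from Examples 1–3. Put $d_n=\log n$ if at least one is a nearest neighbor procedure, and $d_n=1$ otherwise.*

*(i) The expected number of $i\le n$ with $G_i\ne G_{i-1}$ is $O(d_n\sqrt n)$.*

*(ii) Suppose that $n_2=o(n/d_n^2)$ and that the map $n\mapsto n_1$ takes each value a bounded number of times. Then $P(G_{n_1}=G_n)\to1$ for almost all $n$.*

Suppose that, with such a splitting, the TCV consistently selects the better candidate at the training size, for instance by Theorem 1 of ZDY. Then for almost all $n$ it also selects the better candidate at the full size.

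Theorem 1 also covers tuning parameters that follow a deterministic schedule. Suppose that they change at $T$ sample sizes in $(N,2N]$, and that $d$ bounds the total degree for each value they take. On each interval where the tuning is constant, discard the first $h$ sizes and apply (1) to the rest. The left side of (2) is then at most
$$49\,d\,\big\{\sqrt{h/N}+(T+1)h/N\big\}.$$
For the two series estimators in Section 4.3 of ZDY, $d=4$ and $T=O(N^{1/4})$. Whatever the distribution, the bound tends to zero when $h=o(N^{3/4})$.

### 4.2 Candidates separated by a margin

As in ZDY, let $g_n$ and $b_n=3-g_n$ index the good and the bad candidate. They call $\delta_{g_n}$ the $(W_n,l_n,c_n)$-better one if, for all $l_n\le n_1<n$,
$$P\Big(\|f-\widehat f_{n_1}^{(b_n)}\|_{2,W_n}\ge(1+c_n)\|f-\widehat f_{n_1}^{(g_n)}\|_{2,W_n}\Big)\to1.\tag{3}$$
A margin at the full sample size gives a valid $l_n$ with no exceptional sample sizes. In the next result, the distribution and the weight may change with $n$.

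**Proposition 2 (An automatic choice of $l_n$).** *Consider two nearest neighbor procedures with bounded $k$ and $v$, and let $0<c_n\le1$. If (3) holds at $n_1=n$ and*
$$n-l_n=o(c_nn/\log n),$$
*then $\delta_{g_n}$ is $(W_n,l_n,c_n/2)$-better.*

### 4.3 An example with a rapidly alternating better candidate

Let $s_1<s_2<\cdots$ tend to infinity. For $s_i\le n<s_{i+1}$, set $g_n=1$ if $i$ is odd and $g_n=2$ if $i$ is even.

**Theorem 2 (Prescribed alternation).** *Let $\delta_1$ and $\delta_2$ be the one-nearest-neighbor rules in $\mathbb R^2$ for the $\ell_1$ and $\ell_2$ distances, and let $W\equiv1$.*

*(i) Suppose that*
$$\frac{s_{i+1}-s_i}{s_i}\cdot\frac{\log^2s_i}{\log\log s_i}\to\infty.\tag{4}$$
*Then there are one distribution, with $X$ and $Y=f(X)$ bounded, and margins $c_n=n^{-o(1)}$ such that, for almost all $n$,*
$$P\Big(\|f-\widehat f_n^{(b_n)}\|_{2}>(1+c_n)\|f-\widehat f_n^{(g_n)}\|_{2}\Big)\to1.$$

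*(ii) If $(s_{i+1}-s_i)\log s_i/s_i\to\infty$, the same holds with $c_n\to\infty$.*

Thus two procedures without tuning parameters can exchange places $(\log n)^{3-o(1)}$ times up to sample size $n$. The number in the example of ZDY has order $\log\log n$. Together, the results above locate the critical test size.

**Corollary 2 (The critical exponents).** *Let $n_1=\lfloor n\exp(-a/\log^\beta n)\rfloor$ with $a>0$ and $\beta\ge0$, so that $n_2$ has order $n/\log^\beta n$.*

*(i) If $\beta>2$, then $P(G_{n_1}=G_n)\to1$ for almost all $n$, for any two nearest neighbor procedures, any distribution and any weight. If $\beta<2$, there is a distribution under which the rules of Theorem 2 satisfy $P(G_{n_1}G_n=-1)\to1$ for almost all $n$.*

*(ii) If $\beta>1$, a nearest neighbor procedure that beats another by a constant factor at size $n$, in the sense of (3), also does so at size $n_1$. If $\beta<1$, the reversal in (i) can occur with loss ratios that diverge at both sizes.*

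The case $\beta=0$ includes the training sizes of half-half splitting and of ten-fold CV.

### 4.4 Expected losses

Let $\Delta(n)=EL_n^{(1)}-EL_n^{(2)}$. The possible sign patterns of this difference can be described exactly.

**Theorem 3 (Crossings of learning curves).**

*(i) Fix a distribution, a weight and two nearest neighbor procedures. Either $\Delta(n)=0$ for all large $n$, or*
$$\sum_{n:\ \Delta(n)\Delta(n+1)\le0}\frac1n<\infty.$$

*(ii) Let $\sigma_2,\sigma_3,\dots\in\{-1,1\}$ satisfy $\sum_{n:\sigma_n\ne\sigma_{n+1}}1/n<\infty$. For the two rules of Theorem 2, there are a bounded distribution and a bounded weight such that $\operatorname{sign}\Delta(n)=\sigma_n$ for every $n\ge2$.*

For example, two such learning curves can cross after every perfect square greater than one, but not after every prime.

## 5 Concluding Remarks

For the procedures considered here, part of the persistence assumed in the theory of TCV holds automatically. For nearest neighbor procedures, it extends over about $n/\log^2n$ observations in general, and over about $n/\log n$ under a constant margin. Requirements (i) and (ii) in Theorem 1 of ZDY bound the test size from below. Our results add a bound from above, which matters when the aim is the better candidate at the full sample size.

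Three questions remain. First, a factor $\log\log n$ separates Theorems 1 and 2. Second, the distribution in Theorem 2 is noiseless and its losses decay faster than any power of $n$; we have not determined the critical size when the noise is bounded below. Third, we have not bounded the degree of procedures that choose their tuning parameters from the data.

## 6 Proof of the Main Theorem

The following lemma is the recalled result discussed in the Introduction.

**Lemma 1.** *Let $q$ be a real polynomial of degree at most $d$ with no zero on $\{-1,1\}^m$. Let $\mathcal I$ be the average, over $x\in\{-1,1\}^m$, of the number of coordinates whose flip changes the sign of $q(x)$. Then $\mathcal I\le8d\sqrt m$.*

*Proof.* Matrices are indexed by $\{-1,1\}^m$, and $\|M\|^2=2^{-m}\sum_{x,y}M_{xy}^2$. Let
$$\mathcal V_j=\{|q|^{1/2}u:\deg u\le j\},\qquad \mathcal V_{-1}=\{0\}.$$
Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j\cap\mathcal V_{j-1}^\perp$, which has rank $\binom mj$. Put $A=\sum_{j=0}^m(j-m/2)\Pi_j$. Then $\|A\|^2=m/4$, the variance of the binomial law.

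*Multiplication by a coordinate.* Let $D_i=\operatorname{diag}(x_i)$. It is symmetric and maps $\mathcal V_j$ into $\mathcal V_{j+1}$, so $\Pi_jD_i\Pi_l=0$ when $|j-l|>1$. With the unitary matrix $U=\sum_j\mathrm i^{\,j}\Pi_j$, this gives
$$2\mathrm i\,(AD_i-D_iA)=UD_iU^*-U^*D_iU.$$
Hence $AD_i-D_iA$ has operator norm at most one. Its entries are $A_{xy}(y_i-x_i)$, and so
$$\sum_{y:\,y_i\ne x_i}A_{xy}^2\le\frac14\quad\text{for all }x\text{ and }i.\tag{5}$$

*Multiplication by the sign.* Let $H$ be diagonal with entries $H_x=x_1\cdots x_m\operatorname{sign}q(x)$. The product $x_1\cdots x_m$ is orthogonal to all polynomials of degree less than $m$. Therefore $\Pi_jH\Pi_l=0$ when $j+l+d<m$.

Since $H$ is orthogonal, the numbers $\|\Pi_jH\Pi_l\|^2$ form a joint law for $(j,l)$ with $\mathrm{Bin}(m,1/2)$ marginals. Under this law, $a=j-m/2$ and $b=l-m/2$ satisfy
$$a+b\ge-d,\qquad \|AH+HA\|^2=E(a+b)^2.$$
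The variable $\Psi=a|a|+b|b|$ has mean zero and the sign of $a+b$. It satisfies $(a+b)^2/2\le|\Psi|\le|a+b|(|a|+|b|)$. Thus
$$E(a+b)^2\le2E|\Psi|=4E\max(-\Psi,0)\le4d\,E(|a|+|b|)\le4d\sqrt m.$$
The entries of $AH+HA$ are $A_{xy}(H_x+H_y)$, so
$$2^{-m}\sum_{x,y:\,H_x=H_y}A_{xy}^2\le d\sqrt m.\tag{6}$$

*Counting pairs.* Let $\alpha_r$ be the contribution to $\|A\|^2$ of the pairs at Hamming distance $r$. Summing (5) gives $\sum_rr\alpha_r\le m/4=\sum_r\alpha_r$. Hence $\sum_{r\ge2}\alpha_r\le\alpha_0$, and $\alpha_0\le d\sqrt m$ by (6).

The diagonal pairs, and the adjacent pairs on which $q$ changes sign, have $H_x=H_y$. Together they contribute at most $d\sqrt m$. By (5), the other adjacent pairs contribute at most $(m-\mathcal I)/4$. Therefore $m/4\le2d\sqrt m+(m-\mathcal I)/4$, which is the claim. ∎

*Proof of Theorem 1.* Write $\pi_h(n)=P(G_n\ne G_{n-h})$, and let $m=\lfloor N/(2h)\rfloor\ge N/(4h)$. Fix an integer $b\in(N/2,2N)$. Divide the indices $b+1,\dots,b+mh$ into $m$ blocks of size $h$. For $x\in\{-1,1\}^m$, let $S_x$ consist of $1,\dots,b$ and the blocks $i$ with $x_i=1$. Then $S_x\subseteq\{1,\dots,3N\}$ and $|S_x|\ge3N/6$.

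Let $F^{(1)},F^{(2)}$ be given by Definition 1 at size $3N$, and put
$$F(x)=F^{(1)}(1_{S_x})-F^{(2)}(1_{S_x}).$$
Fix the data. The vector $1_{S_x}$ is affine in $x$, so $F$ has rational degree at most $d$. Let $2\gamma$ be the smallest positive value of $F$, with $\gamma=1$ if there is none. Choose $U/V$ with $|U/V-F|<\gamma$ on the cube. The polynomial $U-\gamma V$ has no zero, and it is positive exactly where $F$ is. The same construction applies to $-F$. By Lemma 1, $\operatorname{sign}F$ changes along a fraction at most $16d/\sqrt m$ of the edges of the cube.

Now take a uniformly random edge, independent of the data. Except with probability $4/(3N)$, the true rankings at its two ends equal $\operatorname{sign}F$. The smaller of the two subsamples contains $J\sim\mathrm{Bin}(m-1,1/2)$ blocks. Given the edge, the two rankings have the law of $(G_{n-h},G_n)$ with $n=b+(J+1)h$. Therefore
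$$E\,\pi_h\big(b+(J+1)h\big)\le\frac{16d}{\sqrt m}+\frac4{3N}\le\frac{18d}{\sqrt m}.\tag{7}$$

Let $\mathcal J$ be the set of $j\in\{0,\dots,m-1\}$ within $\sqrt m$ of $(m-1)/2$. By Chebyshev's inequality, $P(J\in\mathcal J)\ge3/4$. The integers $b=n-(j+1)h$ with $n\in I$ and $j\in\mathcal J$ lie in $(N/2,2N)$, and there are at most $|I|+2h\sqrt m$ of them. Summing (7) over these integers gives
$$\frac34\sum_{n\in I}\pi_h(n)\le18d\Big(\frac{|I|}{\sqrt m}+2h\Big)\le36d\Big(|I|\sqrt{h/N}+h\Big).$$
This is (1). Since $h\le\sqrt{hN}$, (2) follows. ∎

## 7 Proofs of Propositions 1 and 2

**Lemma 2.** *In Example 3, let $D=\min\{N,\lceil C_0(k+v\log N)\rceil\}$ for a large absolute constant $C_0$. Let $S\subseteq\{1,\dots,N\}$ have at least $\max(k,N/6)$ elements. With probability at least $1-1/N$, for every $x$, the $k$ observations of $S$ nearest to $x$ are among the $D$ nearest of all $N$.*

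*Proof.* We may assume that $D<N$. By exchangeability, we may fix the data and draw $S$ uniformly among the sets of its size.

The set of the $D$ observations nearest to $x$ is determined by two sets: the observations at most as far as the $D$th, and those strictly closer. Each of these is empty or is the trace of a closed ball. By Sauer's lemma, there are at most $4(N+1)^{2v}$ possibilities.

A fixed set of $D$ observations contains at least $D/6$ elements of $S$ on average. If $D\ge12k$, it contains fewer than $k$ with probability at most $e^{-D/48}$. This is Chernoff's bound, which holds for sampling without replacement (Hoeffding, 1963, Section 6). A union bound completes the proof. ∎

*Proof of Proposition 1.* Write $\omega=1_S$. In Example 1, with regressor vector $\phi$ and penalty $\lambda>0$, the coefficient vector is
$$\Big(\lambda I+\sum_i\omega_i\phi(X_i)\phi(X_i)^{\mathrm T}\Big)^{-1}\sum_i\omega_iY_i\phi(X_i),$$
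where the sums may be restricted to a region. By Cramer's rule, its entries are polynomials in $\omega$ of degree at most $p$, divided by a common positive determinant of degree at most $p$. The loss is then a ratio of degree at most $2p$. Minimum-norm least squares is the limit as $\lambda\downarrow0$.

In Example 2, replace the divisor $n$ by $\lambda+\sum_i\omega_i$. The loss becomes a ratio of degree at most two, and we let $\lambda\downarrow0$.

In Example 3, the claim is immediate if $D=N$. Otherwise, let $e_x(\omega)$ be the squared error at $x$ when the procedure receives only those of the $D$ nearest observations that have $\omega_i=1$. This function depends on $D$ coordinates, so it is a polynomial of degree at most $D$. The same is true of $F(\omega)=\int W(x)e_x(\omega)P_X(dx)$, which is almost surely finite by the moment condition on $\psi$. On the event of Lemma 2, $L(S)=F(1_S)$. ∎

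*Proof of Proposition 2.* Let $h=n-n_1\le n/2$, and consider one of the procedures. Let $L^*$ be the part of the loss that comes from the points $x$ whose $k$ neighbors are the same at sizes $n_1$ and $n$. Then $L^*\le\min(L_{n_1},L_n)$.

Given the unordered sample of size $n$, each $x$ loses a neighbor with probability at most $kh/n$. The conditional mean of $L_n-L^*$ is therefore at most $(kh/n)L_n$. By Markov's inequality, for $0<\eta<1$,
$$P\{L^*<(1-\eta)L_n\}\le\frac{kh}{\eta n}.$$

For the other direction, condition on $Z_1,\dots,Z_{n_1}$ and on the unordered set $\{Z_{n_1+1},\dots,Z_{2n}\}$. Apply Lemma 2 with $N=2n$ and $S=\{1,\dots,n_1\}$. On its event, for each $x$, at most $D$ members of the unordered set come before the $k$th neighbor of $x$. The next $h$ observations include one of them with probability at most $Dh/n$. Hence
$$P\{L^*<(1-\eta)L_{n_1}\}\le\frac{Dh}{\eta n}+\frac1{2n}.$$

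Take $\eta=c_n/4$. Both bounds tend to zero uniformly in $h\le n-l_n$. Outside these events, $(1-\eta)L_n\le L_{n_1}\le L_n/(1-\eta)$ for each procedure. Since $(1+c_n)(1-\eta)\ge1+c_n/2$, the result follows. ∎

## 8 Proof of Theorem 2

We divide the sample sizes into short windows. Each window has its own group of atoms, which dominates the loss during the window and stops contributing at its end. Within a window, the difference of the losses follows a polynomial with prescribed roots.

**Step 1: the windows.** Choose $N_0<N_1<\cdots$ with $N_j\le2N_{j-1}$ such that
$$u_j:=\frac{(N_j-N_{j-1})\log N_{j-1}}{N_{j-1}}\to\infty,\qquad m_j=o\Big(\frac{\log N_j}{\log\log N_j}\Big),\tag{8}$$
where $m_j$ is the number of $s_i$ in $(N_{j-1},N_j)$.

In case (i), let $\rho(x)$ be the infimum of the expression in (4) over $s_i\ge x$, and take $u_j=\min\{\rho(N_{j-1})^{1/2},\log N_{j-1}\}$. For large $j$,
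$$m_j\le1+\frac{u_j\log N_{j-1}}{\rho(N_{j-1})\log\log N_{j-1}},$$
so (8) holds. In case (ii), use the $s_i$ as endpoints. Whenever $s_{i+1}>2s_i$, subdivide the interval geometrically with a ratio in $[\sqrt2,2]$. Then $m_j=0$.

Call $n\in(N_{j-1},N_j)$ *regular* if it is at least $(N_j-N_{j-1})/\sqrt{u_j}$ from both endpoints, and at least $N_j/\log^3N_j$ from each $s_i$ inside the window. By (8), the regular integers have density one.

**Step 2: a group of atoms.** Fix $j$, write $N=N_j$ and $m=m_j$, and put
$$M=M_j=\lceil N^{1/8}\rceil,\qquad R=\lceil N^{1/2}\rceil,\qquad a=(\log M)/N.$$
Define amplitudes by $A_1=1$ and $A_{j+1}=A_j/N_j^2$. Let
$$q(z)=\pm\prod_{s_i\in(N_{j-1},N_j)}\big(z-e^{-s_i/N}\big)=\sum_{r=0}^mq_rz^r,\qquad Q=\sum_r|q_r|\le2^m.$$
Choose the sign so that, at regular $n$ in the window, $q(e^{-n/N})$ is positive exactly when $g_n=2$. At such $n$, each factor has absolute value at least $1/(e\log^3N)$. By (8),
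$$|q(e^{-n/N})|/Q\ge(2e\log^3N)^{-m}=N^{-o(1)}.\tag{9}$$

Let $H=(m+1)R+1$ and $\eta=1/(20H)$. A *group* has columns $i=1,\dots,H-1$, with $R$ columns of each type $r=0,\dots,m$. A column $i$ of type $r$ has the following atoms.

| Atom | Position | Probability | Value of $f$ |
|---|---|---|---|
| top | $(i,\ H)$ | $1-e^{-r/N}$ | $0$ |
| middle | $(i,\ 0)$ | $a\lvert q_r\rvert/(RQ)$ | $0$ |
| straight | $(i,\ -H-2\eta)$ | $N^{-3/4}$ | $A_j\mathbb 1(q_r>0)$ |
| oblique | $(i+2\eta,\ -H-\eta)$ | $N^{-3/4}$ | $A_j\mathbb 1(q_r<0)$ |

The group also has a guard atom at $(0,H)$, with probability $N^{-3/4}$ and $f=0$. We call the straight, oblique and guard atoms *heavy*. The middle row has total probability $a$.

Suppose that all heavy atoms of the group appear in the sample. Both rules are then exact at the heavy atoms. They are also exact at each top atom, because the guard is closer to it than any atom with $f\ne0$.

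Seen from a middle atom, the other middle atoms are at distance less than $H$, and its own top atom is at distance $H$. Its straight atom is at distance $H+2\eta$ in both norms. Its oblique atom is at $\ell_1$ distance $H+3\eta$, and at $\ell_2$ distance strictly between $H$ and $H+2\eta$. Every other atom is at distance at least $(H^2+0.81)^{1/2}>H+2\eta$.

Thus both rules predict zero at a middle atom unless the whole middle row and its own top atom are absent from the sample. In that case $\delta_1$ copies the straight atom and $\delta_2$ copies the oblique one.

Let $\widehat z_r$ be the fraction of the top atoms of type $r$ that are absent. If the middle row is sampled, the group contributes nothing to either loss. Otherwise it contributes at most $A_j^2a$ to $L_n^{(1)}+L_n^{(2)}$, and its contribution to $L_n^{(1)}-L_n^{(2)}$ is exactly
$$\frac{A_j^2a}{Q}\sum_{r=0}^mq_r\widehat z_r.\tag{10}$$

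**Step 3: the distribution.** *Level $j$* consists of $M_j$ translated and shrunken copies of the group, placed in the annulus $10^{-j}<\|x\|_2<2\cdot10^{-j}$. Shrink them until the distance from each copy to every atom outside it exceeds ten times its diameter.

Level $j$ has total probability $N_j^{-1/8+o(1)}$. After discarding finitely many windows, we have $N_0\ge3$ and $u_j\ge1$, which give $\log^2N_j\ge j$. These probabilities are therefore summable. Discard further windows until their sum is at most $1/2$, and put the remaining mass at the origin, with $f(0)=0$.

If the origin is sampled, an atom of level $i$ never copies an atom of a lower level, because the origin is closer in both norms. The levels above $j$ then contribute at most $A_{j+1}^2$ to each loss.

**Step 4: four events.** Let $n$ be regular in window $j$, and put $z=e^{-n/N}$. Each of the following events has probability tending to one, uniformly in such $n$, as $j\to\infty$. In (c) and (d), we use that the events of missing two disjoint sets are negatively correlated.

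(a) *The origin and all heavy atoms of levels at most $j$ are sampled.* Each of these atoms has probability at least $N^{-3/4}$, so there are at most $N^{3/4}$ of them. Since $n\ge N/2$, the failure probability is at most $N^{3/4}\exp(-N^{1/4}/2)$.

(b) *Every middle row of a level $i<j$ is sampled.* The failure probability is at most $\sum_{i<j}M_i^{1-n/N_i}$. Since $(\log x)/x$ decreases for $x\ge3$,
$$\frac{\log N_i}{N_i}(n-N_i)\ge u_{i+1}+\dots+u_{j-1}+\sqrt{u_j}\ge j-1-i+\sqrt{u_j}.$$
The sum is therefore $O(e^{-\sqrt{u_j}/8})$.

(c) *The number $K$ of middle rows of level $j$ that are not sampled is at least one.* We have
$$EK=M(1-a)^n\ge M^{1-n/N}e^{-na^2}\ge(1-o(1))\,e^{\sqrt{u_j}/16},$$
and $\operatorname{Var}K\le EK$. Chebyshev's inequality applies.

(d) *In every copy of level $j$, $|\widehat z_r-z^r|\le N^{-1/8}$ for all $r$.* Here $E\widehat z_r=z^r$ and $\operatorname{Var}\widehat z_r\le1/R$. The failure probability is at most $M(m+1)N^{1/4}/R\to0$.

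**Step 5: the ranking.** On these four events, the levels below $j$ contribute nothing. By (10),
$$L_n^{(b_n)}-L_n^{(g_n)}\ge KA_j^2a\Big(\frac{|q(z)|}Q-N^{-1/8}\Big)-A_{j+1}^2,\qquad L_n^{(b_n)}+L_n^{(g_n)}\le KA_j^2a+2A_{j+1}^2.$$
For large $j$, $A_{j+1}^2\le A_j^2a/N^3$. By (9), the difference is positive and is at least $N^{-o(1)}$ times the sum. This proves (i).

In case (ii), $m=0$, so every column penalizes $\delta_{b_n}$ and $\widehat z_0=1$. Then $L_n^{(b_n)}\ge A_j^2a$, while $L_n^{(g_n)}\le A_j^2a/N^3$. ∎

## 9 Proof of Theorem 3

**Part (i).** Consider a procedure with $k$ neighbors. Let $B=\{Z_1,\dots,Z_k\}$, and let $X$ be an independent predictor. Let $\tau=\tau(X,B)$ be the conditional probability that a new observation comes after all members of $B$ in the order of nearness to $X$. By exchangeability, for integers $n>k$,
$$EL_n=\binom nkE\Big[W(X)\{f(X)-\psi(X,B)\}^2\,\tau^{n-k}\,\mathbb 1(\tau>0)\Big].$$
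With $n$ replaced by a complex number $z$, the right side is holomorphic for $\operatorname{Re}z>k$. It is real on the real axis, and it is $O(|z+1|^k)$.

Let $k_0$ be the larger of the two numbers of neighbors. Then $\Delta(z)/(z+1)^{k_0}$ is bounded and holomorphic for $\operatorname{Re}z>k_0$. Unless it vanishes identically, its real zeros $x>k_0$ satisfy the Blaschke condition
$$\sum_x\frac{x-k_0}{1+(x-k_0)^2}<\infty$$
(Rudin, 1987, Theorem 15.23, transferred to a half-plane). Each $n>k_0$ with $\Delta(n)\Delta(n+1)\le0$ gives a zero in $[n,n+1]$, and each zero arises from at most two such $n$. The claim follows.

**Part (ii).** Let $\Lambda=\{l\ge2:\sigma_l\ne\sigma_{l+1}\}$, and define
$$F(z)=\sigma_2\,\frac{z-1}{(z+2)^3}\prod_{l\in\Lambda}\frac{l+1/2-z}{l+5/2+z},\qquad\operatorname{Re}z>-1.$$
Each factor of the product has modulus at most one and differs from one by $(2+2z)/(l+5/2+z)$. The product therefore converges locally uniformly, and it vanishes only where a factor does. Thus $F(1)=0$ and $\operatorname{sign}F(n)=\sigma_n$ for $n\ge2$.

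Since $F(z)=O(|z+2|^{-2})$, Cauchy's formula and Fubini's theorem give, for $n\ge1$,
$$F(n)=\frac1{2\pi}\int_{\mathbb R}\frac{F(\mathrm is)}{n-\mathrm is}\,ds=\int_0^1t^{n-1}\xi(t)\,dt,\qquad\text{where }\ \xi(t)=\frac1{2\pi}\int_{\mathbb R}F(\mathrm is)\,t^{-\mathrm is}\,ds.$$
The function $\xi$ is real and bounded, and $\int_0^1\xi=F(1)=0$. Put $c=\sup|\xi|$.

Let $X=0$ with probability $1/2$, and let $f(0)=0$. Otherwise, draw independent uniform variables $U_1,U_2$ on $(0,1)$. Let $X$ be the point of the sector $0<x_2<x_1$ with
$$\|X\|_1=13-U_1,\qquad\|X\|_2=11-U_2.$$
This point exists and is unique, because the ratio of the two norms lies in $(1,\sqrt2)$. At such a point set $f(X)=\{c+\xi(U_1)\}^{1/2}$. Finally, let $Y=f(X)$ and $W(x)=2\cdot\mathbb 1(x=0)$.

Both losses vanish if the origin is sampled. Otherwise, $\delta_1$ copies the observation with the largest $U_1$, and $\delta_2$ copies the one with the largest $U_2$. Therefore
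$$\Delta(n)=2^{-n}\Big\{c+n\int_0^1t^{n-1}\xi(t)\,dt\Big\}-2^{-n}c=2^{-n}nF(n),$$
which has sign $\sigma_n$. ∎

## 10 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For (i), apply Proposition 1 and (2) with $h=1$, and sum over dyadic values of $N$.

For (ii), let $N$ be a large power of two. Let $H\ge1$ be the largest value of $n_2$ for $n\in(N,2N]$. For $1\le u\le H$, comparing both rankings with $G_{n_1-u}$ gives
$$P(G_n\ne G_{n_1})\le\pi_{n_2+u}(n)+\pi_u(n_1).$$
Averaging over $u$,
$$P(G_n\ne G_{n_1})\le\frac1H\sum_{h\le2H}\pi_h(n)+\frac1H\sum_{h\le H}\pi_h(n_1).$$
The sizes $n_1$ lie in $(N/2,2N]$, and each occurs a bounded number of times. By (2) at $N$ and at $N/2$, the average of the left side over $n\in(N,2N]$ is $O(d_N\sqrt{H/N})=o(1)$. A bounded nonnegative sequence whose averages tend to zero tends to zero along a set of density one. ∎

*Proof of Corollary 2.* The map $n\mapsto n_1$ takes each value a bounded number of times. The positive statements thus follow from Corollary 1 and Proposition 2.

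For the negative statements, put $\Phi(x)=(\log x)^{1+\beta}/\{a(1+\beta)\}$, and define $s_i$ by $\Phi(s_i)=i$. Then $s_{i+1}-s_i$ has order $s_i/\log^\beta s_i$. Part (i) of Theorem 2 applies if $\beta<2$, and part (ii) applies if $\beta<1$.

Since $\Phi(n)-\Phi(n_1)\to1$, the sizes $n_1$ and $n$ lie in consecutive intervals $[s_i,s_{i+1})$ for all $n$ outside a set of density zero. The set of $n$ for which $n$ or $n_1$ is exceptional in Theorem 2 also has density zero. Along the remaining $n$, the two rankings are opposite with probability tending to one. ∎

## References

Chen, L., Min, Y., Belkin, M., and Karbasi, A. (2021). Multiple descent: design your own generalization curve. *Advances in Neural Information Processing Systems*, 34.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Devroye, L. and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25(2):202–207.

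Eve, C., Varoquaux, G., and Moreau, T. (2026). Crossing the validation crisis: cross-validation reduces benchmarking variance surprisingly well. arXiv:2606.12552.

Gotsman, C. and Linial, N. (1994). Spectral properties of threshold functions. *Combinatorica*, 14(1):35–50.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Kane, D. M. (2014). The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, 23(2):151–175.

Loog, M., Viering, T., and Mey, A. (2019). Minimizers of the empirical risk and risk monotonicity. *Advances in Neural Information Processing Systems*, 32.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

OpenAI (2026). Average sensitivity of polynomial threshold functions. Manuscript, cited from memory.

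Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Perlich, C., Provost, F., and Simonoff, J. S. (2003). Tree induction vs. logistic regression: a learning-curve analysis. *Journal of Machine Learning Research*, 4:211–255.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd edition. McGraw-Hill.

Shao, J. (1993). Linear model selection by cross-validation. *Journal of the American Statistical Association*, 88(422):486–494.

Viering, T. and Loog, M. (2023). The shape of learning curves: a review. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 45(6):7799–7819.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *The Annals of Statistics*, 35(6):2450–2473.

Zhang, J., Ding, J., and Yang, Y. (2021). Targeted cross-validation. arXiv:2109.06949.

Zhang, Y. and Yang, Y. (2015). Cross-validation for selecting a model selection procedure. *Journal of Econometrics*, 187(1):95–112.
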